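\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The exact boundary of perfect classification in high-dimension, low-sample-size settings, and a support vector machine that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when two populations can be classified with error rates tending to zero as the dimension grows and the sample size stays fixed. The means and the two covariance matrices are arbitrary, and the populations range over a broad smooth class containing the Gaussians. We show that some classifier based on Euclidean distances has this property if and only if an explicit ratio of tail sums of eigenvalues diverges. We propose a support vector machine (SVM) on four determinant features that succeeds whenever the ratio diverges. The sample size it needs is optimal in the worst case up to three observations per class. We solve the general spiked model as an example. Finally, we show that perfect clustering and consistent permutation testing have the same boundary.
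\end{abstract}

\section{Introduction}
In high-dimension, low-sample-size (HDLSS) settings, a handful of observations can be enough to classify almost without error. Let $\pi_1$ and $\pi_2$ be populations on $\mathbb R^d$ with unknown means $\mu_i$ and unknown positive definite covariance matrices $\Sigma_i$, all depending on $d$. We place no bounds on the eigenvalues. Write $\mu=\mu_1-\mu_2$ and $\Delta=\|\mu\|^2$. We observe $x_{i1},\dots,x_{in_i}$ from $\pi_i$ and must classify a new point $x_0$, all observations being independent. Let $N=n_1+n_2$, and let $e(i)$ be the probability of error when $x_0\in\pi_i$. A classifier has the \emph{consistency property} if
\begin{equation}\label{cons}
e(1)+e(2)\to0\quad\text{as $d\to\infty$ with $n_1,n_2$ fixed.}
\end{equation}
We call a procedure \emph{invariant} if it uses the observations only through their pairwise Euclidean distances. The linear SVM, the Gaussian kernel SVM and nearest neighbor rules are examples.

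Many sufficient conditions for \eqref{cons} are known. Hall et al.\ (2005) derived such conditions from the geometric representation of HDLSS data. Chan and Hall (2009) and Aoshima and Yata (2014) weakened them by correcting a bias. Nakayama et al.\ (2017), the starting point of this paper, identified the bias of the hard-margin SVM. Under a moment assumption, they proved \eqref{cons} for a bias-corrected SVM (BC-SVM) when
\begin{equation}\label{nya}
\tr(\Sigma_i^2)/\Delta^2\to0,\quad i=1,2.
\end{equation}
Aoshima and Yata (2015) and Nakayama et al.\ (2020) also used the difference between $\tr\Sigma_1$ and $\tr\Sigma_2$.

Large eigenvalues violate \eqref{nya}, and Nakayama (2026) showed that the SVM then loses consistency. Aoshima and Yata (2019) and Nakayama (2026) obtained consistent classifiers in spiked models by letting $n_i\to\infty$. With $n_i$ fixed, Ishii (2020) treated one spike, and Chang et al.\ (2021) and Kim et al.\ (2022) treated several spikes with $\Delta$ of order $d$. Hall and Pham (2010) gave lower bounds in a location model. To our knowledge, no necessary and sufficient condition for \eqref{cons} is known for general $\mu$, $\Sigma_1$ and $\Sigma_2$, even for Gaussian populations.

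Three toy examples show what is missing. Take Gaussian populations with $\Sigma_i=I+d\,v_iv_i^T$ and $\|v_i\|=1$. For $\gamma\in(0,1)$, consider:
\begin{flushleft}
(a) $v_1=v_2\perp\mu$ and $\Delta=d^{\gamma}$;\\
(b) $v_1=v_2$, $\mu=0$, and $d^{-\gamma}I$ is added to $\Sigma_2$;\\
(c) $\mu=0$, and the angle between $v_1$ and $v_2$ is $d^{-\gamma}$.
\end{flushleft}
In each case \eqref{nya} fails, and the matrix of squared distances divided by $d$ has a limit law that does not depend on the labels. Yet we shall see that five observations per class give \eqref{cons} if $\gamma>1/2$ in (a), $\gamma<1/2$ in (b) and $\gamma<1/4$ in (c). For all other $\gamma$, no invariant classifier gives \eqref{cons} with any fixed sample size.

The general answer is as follows. For a matrix $M$ with eigenvalues $\lambda_1(M)\ge\lambda_2(M)\ge\dots\ge0$, put $\tau_r(M)=\sum_{j>r}\lambda_j(M)$. Let $\Sigma_*=\Sigma_1+\Sigma_2+\mu\mu^T$ and, for $k<d$,
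\begin{equation}\label{R}
R_k=\max_{0\le r\le k}\frac{\tau_r(\Sigma_*^2)+\{\tau_r(\Sigma_1)-\tau_r(\Sigma_2)\}^2}{\tau_r(\Sigma_1\Sigma_2)}.
\end{equation}
Under the regularity conditions of Section 2.1, \emph{an invariant classifier can achieve \eqref{cons} with some fixed sample size if and only if $R_k\to\infty$ for some fixed $k$.}

In Section 2, we prove necessity and interpret the condition. In Section 3, we construct an SVM that attains the boundary. In Section 4, we treat spiked models and the required sample size. In Section 5, we turn to clustering and testing. All proofs are in the Appendix.

\section{Limits of Classification in HDLSS Settings}
In this section, we show that classification cannot be consistent while $R_N$ is bounded.

\subsection{Assumptions}
An observation from $\pi_i$ has the form $\mu_i+\Gamma_iz$, where $\Gamma_i\Gamma_i^T=\Sigma_i$ and $z$ has mean zero and identity covariance. The dimension and the law of $z$ may depend on $i$ and $d$. Throughout the paper we assume the following, with a constant $L$ not depending on $d$:
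\begin{description}
\item[(C-i)] $\Var(z^THz)\le L\|H\|_F^2$ for every symmetric matrix $H$;
\item[(C-ii)] $z$ has a density $e^{-V}$ with $V\in C^2$ and $\nabla^2V\le LI$.
\end{description}
Here $\|\cdot\|_F$ is the Frobenius norm. Both conditions hold for independent standardized coordinates that are Gaussian, logistic or $t_\nu$ with $\nu>4$. Neither independence nor log-concavity is required. For instance, let $z'$ be any standardized vector satisfying (C-i), possibly discrete, and let $g$ be an independent standard Gaussian vector. Then $(1-\epsilon^2)^{1/2}z'+\epsilon g$ satisfies both conditions for fixed $\epsilon\in(0,1)$.

We write $\xi\lesssim\zeta$ if $\xi\le C\zeta$, in the positive semidefinite order for matrices. We write $\xi\lesssim_p\zeta$ if $P(\xi>t\zeta)\to0$ as $t\to\infty$, uniformly in $d$ and in the populations. The symbols $\asymp$ and $\asymp_p$ denote two-sided bounds. Constants and rates may depend on $L$, $k$, the number of observations and any bound currently assumed. Let $\|f\|_2=(E\|f\|^2)^{1/2}$.

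\begin{lem}\label{small}
(i) For $f(z)=z^THz+2\beta^Tz+c$ with $H$ symmetric,
\[
\|f\|_2+\|H\|_F+\|\beta\|\lesssim_p|f(z)|,
\]
uniformly in $f$.

(ii) Let $f$ be a vector-valued polynomial in a fixed number of independent observations, of degree at most two in each. Then $\|f\|\asymp_p\|f\|_2$, uniformly in $f$.
\end{lem}

\subsection{A lower bound for all classifiers}
Let $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ denote singular values, and put
\[
\sigma_r=\tau_r(\Sigma_*^2)^{1/2},\qquad \rho_r=\tau_r(\Sigma_1\Sigma_2)^{1/2}.
\]
For $y\in\{1,2\}^{N+1}$, take independent $x_j\in\pi_{y_j}$, $j=0,\dots,N$. Let $G$ be the Gram matrix of the vectors $x_j-\mu_1$, and let $P_y$ be its law. Note that $G$ determines all pairwise distances.

\begin{lem}\label{gram}
Let $T=\diag\{\tau_k(\Sigma_{y_0}),\dots,\tau_k(\Sigma_{y_N})\}$. Then $s_{r+1}(G-T)\lesssim_p\sigma_r$ for $0\le r\le k$.
\end{lem}

When $R_N$ is bounded, we show that the rescaled triangular factorization of $G-\tau_N(\Sigma_1)I$ spreads over one fixed box, whatever the labels. This gives the following result.

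\begin{thm}\label{lower}
If $d>N$ and $R_N\le C_0$, then
\[
\int\min_{y\in\{1,2\}^{N+1}}dP_y\ \ge\ c,
\]
where $c>0$ depends only on $N$, $L$ and $C_0$.
\end{thm}

\begin{cor}\label{lowcor}
Under the conditions of Theorem \ref{lower}, every invariant classifier has $e(1)+e(2)\ge c$, even if it is designed with full knowledge of $\pi_1$ and $\pi_2$. Every other classifier has $e(1)+e(2)\ge c$ after some rigid motion is applied to both populations.
\end{cor}

\begin{rem}
The bound can be avoided only through prior information about the coordinate system, such as sparsity. A small Bayes error is not enough. Suppose that $\mu$ stays bounded and the $\Sigma_i$ converge in trace norm to operators whose product has infinite rank. Then every $R_k$ is bounded, although the limiting Gaussian laws may be mutually singular, as in Delaigle and Hall (2012).
\end{rem}

\subsection{The four sources of consistency}
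The divergence of $R_k$ can be expressed in more familiar terms.

\begin{prop}\label{four}
For fixed $k$, $R_k\to\infty$ if and only if
\begin{align}
&\mu^T(\Sigma_1+\Sigma_2+\rho_kI)^{-1}\mu+\max_{i\ne l}\lambda_1\{(\Sigma_i+\rho_kI)^{-1}\Sigma_l\}\notag\\
&\qquad+\frac{\tau_k(\Sigma_1^2)+\tau_k(\Sigma_2^2)}{\rho_k^2}+\frac{|\tau_k(\Sigma_1)-\tau_k(\Sigma_2)|}{\rho_k}\ \to\ \infty.\label{fourterms}
\end{align}
More precisely, $R_k$ and this sum are bounded along the same subsequences.
\end{prop}

The first term is a Mahalanobis distance at resolution $\rho_k$. The second detects a direction in which one population varies much more than the other. The third detects residual covariances that are nearly orthogonal or of very different sizes. The fourth compares the residual total variances.

\begin{rem}
We have
\[
R_0\asymp1+\frac{\Delta^2+\|\Sigma_1-\Sigma_2\|_F^2+(\tr\Sigma_1-\tr\Sigma_2)^2}{\tr(\Sigma_1\Sigma_2)}.
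\]
Thus condition \eqref{nya} for the BC-SVM is one way for $R_0$ to diverge. In (a) to (c), $R_0$ is bounded.
\end{rem}

\section{Determinant SVM}
The bias found by Nakayama et al.\ (2017) comes from the diagonal of the Gram matrix. We work with inner products between the two samples, which contain no diagonal terms. This adapts the cross-data matrix of Yata and Aoshima (2010), who split one sample in order to estimate its eigenvalues.

Say that an $m\times d$ random matrix is \emph{of type $\Sigma_i$} if its rows are $p_1-p_0,\dots,p_m-p_0$ for independent $p_0,\dots,p_m\in\pi_i$. Say that it is \emph{of type $\Sigma_*$} if its rows are independent copies of $x_{11}-x_{21}$.

\begin{lem}\label{cross}
If $A$ and $B$ are independent and of types $M$ and $M'$, then
\[
s_{r+1}(AB^T)\asymp_p\tau_r(MM')^{1/2},\quad 0\le r<m.
\]
The upper bound holds for any independent $A$ and $B$ whose rows have second moment matrices $\lesssim M$ and $\lesssim M'$, respectively.
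\end{lem}

Suppose that $n_i\ge k+4$, and put $m=k+1$. Set aside $k+3$ training points $a_0,\dots,a_m,a'$ from $\pi_1$ and $k+3$ training points $b_0,\dots,b_m,b'$ from $\pi_2$. We call them anchors. Let $A$ have rows $a_j-a_0$ and $B$ have rows $b_j-b_0$, $j=1,\dots,m$. Define
\[
K=AB^T,\qquad S(v,w)=(v-a_0)^T(I-B^TK^{-1}A)(w-b_0),
\]
and let $\phi=(\phi_1,\dots,\phi_4)^T$ be given by
\begin{equation}\label{phi}
\begin{aligned}
\phi_1(x)&=\log\|K^{-1}A(x-b_0)\|, &\quad \phi_3(x)&=\log|S(b',x)|,\\
\phi_2(x)&=\log\|K^{-T}B(x-a_0)\|, &\quad \phi_4(x)&=\log|S(x,x)-S(a',a')|.
\end{aligned}
\end{equation}
These features are built from ratios of determinants and depend only on pairwise distances.

The \emph{determinant SVM} (D-SVM) trains the hard-margin linear SVM in $\mathbb R^4$ on the images under $\phi$ of the remaining training points, and applies it to $\phi(x_0)$. If the images are not separable, it answers arbitrarily. The key fact is that $\phi$ turns each population into a cluster of bounded width.

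\begin{lem}\label{rep}
There are nonrandom $\nu_1,\nu_2\in\mathbb R^4$, depending on $d$, such that $\phi(x)=\nu_i+O_p(1)$ for $x\in\pi_i$ independent of the anchors. If $R_k\to\infty$, then $\|\nu_1-\nu_2\|\to\infty$.
\end{lem}

\begin{thm}\label{upper}
If $R_k\to\infty$ and $n_1,n_2\ge k+4$, the D-SVM satisfies \eqref{cons}.
\end{thm}

Since $R_k$ is nondecreasing in $k$, one may always take $k=\min(n_1,n_2)-4$. The D-SVM then has no tuning parameter. Let
\[
k_*=\min\{k\ge0:R_k\to\infty\text{ as }d\to\infty\},\qquad\min\emptyset=\infty.
\]

\begin{cor}\label{iff}
An invariant classifier satisfying \eqref{cons} exists for some fixed $n_1,n_2$ if and only if $k_*<\infty$. The condition $n_1+n_2\ge k_*$ is necessary, and $\min(n_1,n_2)\ge k_*+4$ is sufficient for the D-SVM.
\end{cor}

\begin{rem}
Theorem \ref{upper} uses (C-ii) only through the bound $\|f\|_2\lesssim_p|f(z)|$ for quadratic polynomials $f$. For log-concave $z$ and $f\neq0$, Carbery and Wright (2001, Theorem 8) give $P(|f(z)|\le\epsilon\|f\|_2)\le C\epsilon^{1/2}$. The preprint of Letwin (2026, Theorem 1.2) gives (C-i) with $L=8$ for every standardized log-concave $z$. With these two results, Theorem \ref{upper} holds for all log-concave populations.
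\end{rem}

\begin{rem}
Condition (C-i) excludes the multivariate $t$ distribution with fixed degrees of freedom. Also, our results concern the limit $d\to\infty$. We make no claim that the D-SVM has the smallest error at a given $d$.
\end{rem}

\section{Performances of the Determinant SVM}
In this section, we evaluate the boundary in spiked models and examine the sample size in Corollary \ref{iff}.

\subsection{Spiked models}
Let $\Sigma_i=\Theta_i+W_i$, where $\Theta_i\asymp I$ and $W_i$ is positive semidefinite of rank at most a fixed $q$. The sizes and directions of the spikes are arbitrary, and may differ between the populations.

\begin{cor}\label{spike}
If
\begin{equation}\label{spk}
\mu^T(W_1+W_2+\sqrt d\,I)^{-1}\mu+\max_{i\ne l}\lambda_1\{(W_i+\sqrt d\,I)^{-1}W_l\}+\frac{|\tr\Theta_1-\tr\Theta_2|}{\sqrt d}\to\infty,
\end{equation}
then $k_*\le q$. Otherwise $k_*=\infty$.
\end{cor}

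In (a), (b) and (c), the left side of \eqref{spk} is $d^{\gamma-1/2}$, $d^{1/2-\gamma}$ and $d^{1/2}\sin^2(d^{-\gamma})$, respectively, up to a bounded additive term. This proves the claims of Section 1.

\begin{rem}
Chang et al.\ (2021) and Kim et al.\ (2022) are the closest earlier results. They showed that several spikes can be removed with a fixed sample when $\Delta/d$ has a positive limit. By Corollary \ref{spike}, a mean difference orthogonal to the spikes needs only $\Delta/\sqrt d\to\infty$, however large the spikes are. In (c), consistency holds although the populations have equal means, equal eigenvalues and asymptotically parallel leading eigenvectors.
\end{rem}

\subsection{Sample size}
For $n_1=n_2=n$, Corollary \ref{iff} places the least sufficient $n$ between $k_*/2$ and $k_*+4$. Both ends occur, up to additive constants.

\begin{prop}\label{sharp}
Let $k\ge1$.

(i) There are Gaussian populations with $k_*=k$ for which an invariant classifier satisfies \eqref{cons} whenever $n_1,n_2\ge1$ and $N=k+2$.

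(ii) There are Gaussian populations with $k_*=k$ for which no invariant classifier satisfies \eqref{cons} with $n_1=n_2=k$.
\end{prop}

\section{Clustering and Two-Sample Tests}
Sufficient conditions for perfect clustering and consistent testing with fixed $N$ were given by Sarkar and Ghosh (2020) and Biswas et al.\ (2014), among others. We now show that both problems have the boundary $k_*<\infty$.

Let $n_1,n_2\ge2$, and present the $N$ observations in random order. Consider a split into two groups, each of size at least $k+4$. Choose distinct points $a_0,\dots,a_m,a',x$ from one group and $b_0,\dots,b_m,b',x'$ from the other. Let $\Psi$ be the minimum of $\|\phi(x)-\phi(x')\|$ over all such choices.

\begin{thm}\label{clust}
(i) Suppose that $R_k\to\infty$ and $n_1,n_2\ge k+4$. With probability tending to one, the true split is the unique maximizer of $\Psi$. The permutation test based on $\Psi$ has power tending to one at every level $\alpha\ge2/\binom N{n_1}$.

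(ii) Suppose that $N\le k_*$. No invariant clustering rule finds the true split with probability tending to one. No permutation test of level $\alpha<1$ based on an invariant statistic has power tending to one.
\end{thm}

Thus, if some fixed number of labeled observations allows perfect classification, then some fixed number of unlabeled observations can be clustered perfectly.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
We translate the populations so that $\mu_1=0$. For positive semidefinite $M$ and $M'$, $\lambda_j(MM')$ is monotone in each matrix. Hence $\tau_r(\Sigma_i\Sigma_l)\le\sigma_r^2$ for all $i,l$.

Let $\wedge^mM$ be the matrix of $m\times m$ minors of $M$. Its trace is the $m$th elementary symmetric function of the eigenvalues, and $\wedge^m(MM')=(\wedge^mM)(\wedge^mM')$. When the eigenvalues are nonnegative,
\begin{equation}\label{esym}
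\frac1{m!}\prod_{r<m}\tau_r(M)\le\tr(\wedge^mM)\le\prod_{r<m}\tau_r(M).
\end{equation}
For the upper bound, note that $j_1<\dots<j_m$ implies $j_{r+1}>r$. For the lower bound, sum over distinct indices one at a time. Omitting $r$ indices leaves a sum of at least $\tau_r(M)$.

Suppose that $R_k\lesssim1$. By \eqref{esym} and the Cauchy--Schwarz inequality for $\tr(\wedge^{k+1}\Sigma_1\wedge^{k+1}\Sigma_2)$,
\[
\prod_{r\le k}\sigma_r^2\lesssim\prod_{r\le k}\rho_r^2\lesssim\prod_{r\le k}\{\tau_r(\Sigma_1^2)\tau_r(\Sigma_2^2)\}^{1/2}.
\]
Each $\tau_r(\Sigma_i^2)$ is at most $\sigma_r^2$, so
\begin{equation}\label{comp}
R_k\lesssim1\quad\Longrightarrow\quad\tau_r(\Sigma_i\Sigma_l)\asymp\sigma_r^2\quad(r\le k;\ i,l=1,2).
\end{equation}
Also, $0\le\tau_r(\Sigma_i)-\tau_k(\Sigma_i)\le k\sigma_r$ for $r\le k$. Therefore
\begin{equation}\label{suff}
\sigma_r\lesssim\rho_r\ (r\le k)\ \text{ and }\ |\tau_k(\Sigma_1)-\tau_k(\Sigma_2)|\lesssim\rho_k\quad\Longrightarrow\quad R_k\lesssim1.
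\end{equation}

Two proofs below perturb $z$ and average over the size of the perturbation. This is a version of the superstructure method of Davydov et al.\ (1998). The next lemma bounds the Kullback--Leibler cost of a perturbation.

\begin{lem}\label{kl}
If $\det(I+F)>0$, the divergence of the law of $z+Fz+\beta$ from that of $z$ is at most
\[
\tr F-\log\det(I+F)+\tfrac L2(\|F\|_F^2+\|\beta\|^2).
\]
\end{lem}
\begin{proof}
With $\delta=Fz+\beta$, the divergence is $E\{V(z+\delta)-V(z)\}-\log\det(I+F)$. By (C-ii),
\[
V(z+\delta)-V(z)\le\delta^T\nabla V(z)+L\|\delta\|^2/2.
\]
Integration by parts gives $E\{\delta^T\nabla V(z)\}=\tr F$, which proves the bound. To justify this step, integrate $e^{-V(z+w)}\ge e^{-V(z)-w^T\nabla V(z)-L\|w\|^2/2}$ over $w$. This gives $\|\nabla V\|^2\le2LV+\text{const}$. The entropy $EV(z)$ is at most that of a standard Gaussian vector, so $E\|\nabla V(z)\|^2<\infty$.
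\end{proof}

\begin{proof}[Proof of Lemma \ref{small}]
We first record how scalar bounds pass to vectors. Suppose that nonzero variables $\zeta_j$ satisfy $P(\zeta_j^2\le\epsilon E\zeta_j^2)\le\omega$. Markov's inequality for $\sum_jE(\zeta_j^2)1\{\zeta_j^2\le\epsilon E\zeta_j^2\}$ gives
\begin{equation}\label{vec}
P\Big(\sum_j\zeta_j^2\le\frac\epsilon2\sum_jE\zeta_j^2\Big)\le2\omega.
\end{equation}

(i) The constant case is trivial, so normalize $\|H\|_F^2+\|\beta\|^2=1$. Put $\delta=Hz+\beta$, so that $E\|\delta\|^2=1$. Let $0\le t\le1/2$. By Lemma \ref{kl} and Pinsker's inequality, the laws of $z+t\delta$ and $z$ are within $Ct$ in total variation. Moreover,
\[
\frac d{dt}f(z+t\delta)=2\|\delta\|^2+2t\,\delta^TH\delta\ge\|\delta\|^2.
\]
Averaging over $t\in[0,s]$ with $s\le1/2$, we obtain for $v,\eta>0$ that
\begin{equation}\label{avg}
P(|f(z)|\le\eta)\le Cs+P(\|\delta\|^2\le v)+2\eta/(sv).
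\end{equation}

Suppose first that $H=0$. Then $\|\delta\|=1$, and \eqref{avg} gives $1\lesssim_p|f(z)|$. Since $\Var f\lesssim1$, we also have
\[
\|f\|_2\lesssim1+|Ef|\le1+|f(z)|+|f(z)-Ef|\lesssim_p1+|f(z)|.
\]
This proves (i) for affine $f$. For general $H$, the affine case and \eqref{vec} show that $P(\|\delta\|^2\le v)\to0$ uniformly as $v\to0$. Thus \eqref{avg} again gives $1\lesssim_p|f(z)|$. Since $\Var f\lesssim1$ by (C-i), we conclude in the same way.

(ii) Let $E'$ denote expectation over the last observation. By (i), \eqref{vec} and Markov's inequality, all applied conditionally, $\|f\|^2\asymp_pE'\|f\|^2$. Expand $f$ in an orthonormal basis of the polynomials of degree at most two in the last observation. Then $E'\|f\|^2=\|g\|^2$, where the coefficient vector $g$ is a polynomial of degree at most two in each remaining observation. The result follows by induction.
\end{proof}

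\begin{proof}[Proof of Lemma \ref{gram}]
Let $Q$ project onto the orthogonal complement of the first $r$ eigenvectors of $\Sigma_*$, so that $\|Q\Sigma_*Q\|_F=\sigma_r$. The matrices $G$ and $(x_j^TQx_{j'})$ differ by a matrix of rank at most $r$. It therefore suffices to show that each entry of $(x_j^TQx_{j'})-T$ is $O_p(\sigma_r)$.

Since $E(x_jx_j^T)\le\Sigma_*$, we have $E(x_j^TQx_{j'})^2\le\sigma_r^2$ for $j\ne j'$. For $x\in\pi_l$,
\[
x^TQx=\mu_l^TQ\mu_l+2\mu_l^TQ\Gamma_lz+z^T\Gamma_l^TQ\Gamma_lz.
\]
The first term is at most $\sigma_r$, and the second is centered with variance at most $4\sigma_r^2$. The third has mean $\tr(Q\Sigma_l)$ and variance at most $L\sigma_r^2$. Finally, $\lambda_j(Q\Sigma_lQ)\le\min\{\sigma_r,\lambda_j(\Sigma_l)\}$, so
\[
\tau_k(\Sigma_l)\le\tau_r(\Sigma_l)\le\tr(Q\Sigma_l)\le k\sigma_r+\tau_k(\Sigma_l).\qedhere
\]
\end{proof}

For Theorem \ref{lower} we need one more lemma. Let $U(z)=u+Jz\in\mathbb R^j$ and $h(z)=z^THz+2\beta^Tz+c_0$. Let $\Pi$ project onto $\ker J$, and let $J^+$ be the pseudoinverse. Call $(U,h)$ \emph{$\Lambda$-regular} if $J$ has rank $j$ and
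\[
\|u\|,\ \|J\|_F,\ \|J^+\|,\ \|H\|_F,\ \|\beta\|,\ \|h\|_2\le\Lambda,\qquad\Pi H\Pi\ge0,\qquad\|\Pi H\Pi\|_F\ge1/\Lambda.
\]
For $j=0$, $U$ is absent and $\Pi=I$. We write $|\mathcal E|$ for Lebesgue measure.

\begin{lem}\label{box}
For all $j$, $\Lambda$ and $\eta>0$, there are $\ell,c>0$, depending only on $j,\Lambda,\eta,L$, with the following property. If $(U,h)$ is $\Lambda$-regular and $\mathcal E\subset[0,1]^j\times[\ell,\ell+1]$ is a Borel set with $|\mathcal E|\ge\eta$, then $P\{(U,h)(z)\in\mathcal E\}\ge c$.
\end{lem}
\begin{proof}
For $w\in\mathcal C=[-2\Lambda,2\Lambda+1]^j$ and $t\ge0$, put
\[
z_w=z+J^+w,\qquad\delta_w=\Pi(Hz_w+\beta),\qquad z_{w,t}=z_w+t\delta_w.
\]
Then
\[
U(z_{w,t})=U(z)+w,\qquad h(z_{w,t})=h(z_w)+2t\|\delta_w\|^2+t^2\delta_w^T\Pi H\Pi\delta_w.
\]
Uniformly in $w$, we have $Eh(z_w)^2\le C$ and $\Lambda^{-2}\le E\|\delta_w\|^2\le C$. By Markov's inequality, Lemma \ref{small}(i) and \eqref{vec}, we can choose $\ell\ge1$ so that each event
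\[
\mathcal G_w=\{|h(z_w)|\le\ell,\ \ 1/\ell\le\|\delta_w\|^2\le\ell\}
\]
fails with probability at most $\eta/(4|\mathcal C|)$. On $\mathcal G_w$, the function $t\mapsto h(z_{w,t})$ is increasing on $[0,2\ell^2]$. Its range covers $[\ell,\ell+1]$, and its derivative is at most $\ell'=2\ell+4\Lambda\ell^3$.

Let $\mathcal E_v$ be the section of $\mathcal E$ at $v\in\mathbb R^j$, so that $|\mathcal E_v|\le1$. With probability at least $1/2$ we have $\|U(z)\|\le2\Lambda$, and then $U(z)+\mathcal C\supset[0,1]^j$. Hence
\[
\int_{\mathcal C}\int_0^{2\ell^2}P\{(U,h)(z_{w,t})\in\mathcal E\}\,dt\,dw\ \ge\ \frac1{\ell'}E\int_{\mathcal C}1_{\mathcal G_w}|\mathcal E_{U(z)+w}|\,dw\ \ge\ \frac{\eta}{4\ell'}.
\]
So for some $(w,t)$ the probability in the integrand is at least $p=\eta/(8\ell'\ell^2|\mathcal C|)$.

Now $z_{w,t}=z+t\Pi Hz+\beta'$ with $\|\beta'\|\le C$. The matrix $\Pi H$ has the same eigenvalues as $\Pi H\Pi\ge0$, and $\lambda-\log(1+\lambda)\le\lambda^2/2$ for $\lambda\ge0$. By Lemma \ref{kl}, the divergence of $z_{w,t}$ from $z$ is therefore at most a constant $C'$. The data processing inequality for the event in question gives $P\{(U,h)(z)\in\mathcal E\}\ge\exp\{-(C'+\log2)/p\}$.
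\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\theta=\tau_N(\Sigma_1)$. Since $|\tau_N(\Sigma_2)-\theta|\lesssim\sigma_N$, Lemma \ref{gram} gives $s_{r+1}(G-\theta I)\lesssim_p\sigma_r$ for $r\le N$. Consequently,
\begin{equation}\label{minor}
\text{every $j\times j$ minor of $G-\theta I$ is }O_p(\sigma_0\cdots\sigma_{j-1}).
\end{equation}
Let $X_j$ have rows $x_0,\dots,x_{j-1}$, and let $G_j=X_jX_j^T-\theta I$. For $j=0,\dots,N$, define
\[
U_j=G_j^{-1}X_jx_j,\qquad h_j=\sigma_j^{-1}\big(\|x_j\|^2-\theta-x_j^TX_j^TG_j^{-1}X_jx_j\big),\qquad\xi_j=(U_j,h_j).
\]
Then $\det G_{j+1}=\sigma_jh_j\det G_j$, with $\det G_0=1$. The matrix $G$ can be rebuilt from $(\xi_0,\dots,\xi_N)$ without knowing $y$.

\emph{Step 1: regularity.} Condition on $X_j$, and write $x_j=\mu_l+\Gamma_lz$ with $l=y_j$. Then $(U_j,h_j)$ has the form considered in Lemma \ref{box}, with
\[
J=G_j^{-1}X_j\Gamma_l,\qquad H=\sigma_j^{-1}\Gamma_l^T(I-X_j^TG_j^{-1}X_j)\Gamma_l.
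\]
Thus $\Pi H\Pi=\sigma_j^{-1}\Pi\Gamma_l^T\Gamma_l\Pi\ge0$. By interlacing and \eqref{comp},
\[
\|\Pi H\Pi\|_F^2\ge\tau_j(\Sigma_l^2)/\sigma_j^2\gtrsim1.
\]
Lemma \ref{small}(i) gives $|h_j|\gtrsim_p1$. By induction, every $G_j$ is almost surely invertible, and \eqref{minor} yields $|\det G_j|\asymp_p\sigma_0\cdots\sigma_{j-1}$. It follows that $|h_j|\lesssim_p1$. Cramer's rule and \eqref{minor} give $\|U_j\|\lesssim_p1$. Applying Lemma \ref{small}(i) conditionally, we find that $\|u\|$, $\|J\|_F$, $\|H\|_F$, $\|\beta\|$ and the conditional norm $\|h_j\|_2$ are all $O_p(1)$.

It remains to bound $J^+$. The determinant of $X_j\Sigma_lX_j^T$ is the product over $r<j$ of the squared distance from $\Sigma_l^{1/2}x_r$ to the span of its $r$ predecessors. Given those predecessors, this factor is a quadratic polynomial in $x_r$ with mean at least $\tau_r(\Sigma_l\Sigma_{y_r})$. By Lemma \ref{small}(i) and \eqref{comp}, it is $\gtrsim_p\sigma_r^2$. Hence
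\[
\det(JJ^T)=\det(X_j\Sigma_lX_j^T)/(\det G_j)^2\gtrsim_p1,
\]
and so $\|J^+\|\lesssim_p1$. We conclude that $(U_j,h_j)$ is $\Lambda$-regular outside an event, determined by $X_j$, whose probability tends to zero uniformly as $\Lambda\to\infty$.

\emph{Step 2: a common box.} We claim that for every $j\le N$ and $\eta>0$ there are a box $\mathcal Q$ of volume one and $c>0$, depending only on $j,\eta,N,L,C_0$, such that
\[
P\{(\xi_0,\dots,\xi_j)\in\mathcal E\}\ge c\quad\text{for all $y$ and all Borel $\mathcal E\subset\mathcal Q$ with $|\mathcal E|\ge\eta$.}
\]
For $j=-1$ this is trivial, with a one-point space and $c=1$. Let $(\mathcal Q',c')$ work for $j-1$ and $\eta/2$. Choose $\Lambda$ so that $\Lambda$-regularity at step $j$ fails with probability at most $c'/2$. Let $(\mathcal Q'',c'')$ be the box and constant of Lemma \ref{box} for $\Lambda$ and $\eta/2$. Put $\mathcal Q=\mathcal Q'\times\mathcal Q''$.

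The points of $\mathcal Q'$ at which the section of $\mathcal E$ has measure at least $\eta/2$ form a set of measure at least $\eta/2$. With probability at least $c'/2$, $(\xi_0,\dots,\xi_{j-1})$ lies in this set and regularity holds. The claim follows with $c=c'c''/2$.

Finally, take $j=N$ and $\eta=2^{-N-1}$. Partition $\mathcal Q$ according to which labeling gives $(\xi_0,\dots,\xi_N)$ the smallest density with respect to a common dominating measure. One cell has Lebesgue measure at least $\eta$, so the minimum of the densities has integral at least $c$. Passing to the function $G$ of $(\xi_0,\dots,\xi_N)$ cannot decrease this integral.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lowcor}]
An invariant classifier is a test, based on $G$, between two labelings that differ in $y_0$. Its two errors sum to at least $c$ by Theorem \ref{lower}. For a general classifier, apply the map $x\mapsto O(x-\mu_1)$ with $O$ a Haar distributed orthogonal matrix. Given $G$, the law of the transformed data does not depend on $y$. Hence the error sum averaged over $O$ is at least $c$.
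\end{proof}

\begin{proof}[Proof of Proposition \ref{four}]
Put $M_i=\Sigma_i+\rho_kI$. The first two terms of \eqref{fourterms} are bounded if and only if $\Sigma_*\lesssim M_i$ for $i=1,2$.

Suppose that $R_k\lesssim1$. The last two terms are then bounded. Fix $i$ and a vector $v$. Take a $(k+1)$-dimensional subspace containing $v$ and the first $k$ eigenvectors of $\Sigma_i$. By \eqref{comp},
\[
\sigma_r^2\lesssim\tau_r(\Sigma_i^2)\lesssim\lambda_{r+1}(\Sigma_i)^2+\rho_k^2,\quad r\le k.
\]
So the form $M_i$ restricted to this subspace has determinant at least $\rho_k\prod_{r<k}\{\lambda_{r+1}(\Sigma_i)+\rho_k\}\gtrsim\prod_{r\le k}\sigma_r$. The restriction of the larger form $\Sigma_*+\rho_kI$ has determinant at most $\prod_{r\le k}2\sigma_r$. Their relative eigenvalues are at least one and have bounded product. Thus $v^T\Sigma_*v\lesssim v^TM_iv$.

Conversely, suppose that the sum in \eqref{fourterms} is bounded. Then $M_1\asymp M_2$. The matrix $F_i=M_i^{1/2}-\Sigma_i^{1/2}$ satisfies $\|F_iM_i^{1/2}\|\le\rho_k$, so
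\[
\|M_1^{1/2}M_2^{1/2}-\Sigma_1^{1/2}\Sigma_2^{1/2}\|=\|F_1M_2^{1/2}+\Sigma_1^{1/2}F_2\|\lesssim\rho_k.
\]
Hence $\lambda_{r+1}(\Sigma_*)\lesssim s_{r+1}(M_1^{1/2}M_2^{1/2})\lesssim\rho_r$ for $r\le k$. Remove from $\Sigma_*$ the matrix $\mu\mu^T$ and the leading rank $k$ parts of $\Sigma_1$ and $\Sigma_2$. The Eckart--Young theorem then gives
\[
\sigma_{2k+1}\le\tau_k(\Sigma_1^2)^{1/2}+\tau_k(\Sigma_2^2)^{1/2}\lesssim\rho_k.
\]
Therefore $\sigma_r^2\le(2k+1)\lambda_{r+1}(\Sigma_*)^2+\sigma_{2k+1}^2\lesssim\rho_r^2$, and \eqref{suff} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cross}]
Write $M^{1/2}M'^{1/2}=H_0+H_1$, where $H_0$ has rank at most $r$ and $\|H_1\|_F^2=\tau_r(MM')$. Then
\[
E\,s_{r+1}(AB^T)^2\le E\|AM^{-1/2}H_1M'^{-1/2}B^T\|_F^2\lesssim\tau_r(MM'),
\]
which gives the upper bound.

Let $\wedge A$ be the vector of $m\times m$ minors of $A$. By the Cauchy--Binet formula, $\det(AB^T)=\langle\wedge A,\wedge B\rangle$. If the rows of $A$ are i.i.d.\ with second moment matrix $M$, expanding the minors shows that $\wedge A$ has second moment matrix $m!\wedge^mM$. For type $\Sigma_i$, center the $p_j$. Then $\wedge A$ is a signed sum of the $m+1$ such vectors obtained by omitting one $p_j$. These are uncorrelated, so the second moment matrix is $(m+1)!\wedge^m\Sigma_i$. In every case, \eqref{esym} gives
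\[
E\det(AB^T)^2\ge\tr\wedge^m(MM')\gtrsim\prod_{r<m}\tau_r(MM').
\]
By Lemma \ref{small}(ii), the product of the singular values of $AB^T$ is $\gtrsim_p\prod_{r<m}\tau_r(MM')^{1/2}$. Together with the upper bounds, this gives each lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rep}]
Define the bordered matrix
\[
\mathcal K(v,w)=\begin{pmatrix}A\\(v-a_0)^T\end{pmatrix}\begin{pmatrix}B\\(w-b_0)^T\end{pmatrix}^T,\qquad\text{so that}\qquad S(v,w)=\frac{\det\mathcal K(v,w)}{\det K}.
\]
By this identity and Cramer's rule, each $\exp\phi_j(x)$ has the form $\|f_j\|/|\det K|$. Here $f_j$ and $\det K$ are polynomials of degree at most two in each observation, and they are nonzero when $d>m$. Lemma \ref{small}(ii) gives the first assertion. This argument is valid whatever the labels of the anchors.

Suppose now that $\|\nu_1-\nu_2\|$ is bounded along a subsequence. Along it we have the following \emph{transfer principle}: a bound $\exp\phi_j(x)\lesssim_p\zeta$, with $\zeta$ nonrandom, holds for $x$ from both populations as soon as it holds for one. We deduce that $R_k$ is bounded along the subsequence. By Lemma \ref{cross},
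\begin{equation}\label{sK}
s_{r+1}(K)\asymp_p\rho_r,\quad r\le k.
\end{equation}
Let $Y$ and $Z$ be independent $m\times d$ matrices of type $\Sigma_*$, independent of the anchors. Steps 1 and 2 are a probabilistic form of the principle that a submatrix of locally maximal volume reveals the singular values of a matrix; see Miranian and Gu (2003).

\emph{Step 1.} Let $x\in\pi_2$. By Cramer's rule, each coordinate of $K^{-1}A(x-b_0)$ is a ratio of two determinants, each distributed as $\det K$. It is therefore $O_p(1)$. By transfer for $\phi_1$, the same holds for $x\in\pi_1$. The argument for $\phi_2$ is symmetric. Taking differences of observations, we obtain
\begin{equation}\label{mult}
\|K^{-1}AZ^T\|\lesssim_p1,\qquad\|YB^TK^{-1}\|\lesssim_p1.
\end{equation}
Thus $s_{r+1}(AZ^T)$ and $s_{r+1}(YB^T)$ are $O_p(\rho_r)$. Lemma \ref{cross} now gives
\begin{equation}\label{half}
\tau_r(\Sigma_i\Sigma_*)\lesssim\rho_r^2,\quad r\le k,\ i=1,2.
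\end{equation}

\emph{Step 2.} Let $v$ and $w$ be new independent observations. If $v\in\pi_1$, the two factors of $\mathcal K(v,w)$ are independent, and their rows have second moment matrices at most $2\Sigma_1$ and $2\Sigma_*$. By Lemma \ref{cross} and \eqref{half}, $s_{r+1}\{\mathcal K(v,w)\}\lesssim_p\rho_r$ for $r\le k$. The last singular value is then also $O_p(\rho_k)$. Dividing the determinant by $\det K$ and using \eqref{sK}, we get
\[
|S(v,w)|\lesssim_p\rho_k.
\]
The same holds if $w\in\pi_2$, by symmetry. The remaining case, $v\in\pi_2$ and $w\in\pi_1$, follows from the case $v,w\in\pi_2$ by transfer for $\phi_3$.

Each entry of $Y(I-B^TK^{-1}A)Z^T$ is a signed sum of four such values of $S$. Hence
\[
YZ^T=(YB^TK^{-1})\,K\,(K^{-1}AZ^T)+O_p(\rho_k).
\]
By \eqref{sK} and \eqref{mult}, $s_{r+1}(YZ^T)\lesssim_p\rho_r$. Lemma \ref{cross} yields $\sigma_r\lesssim\rho_r$ for $r\le k$.

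\emph{Step 3.} Let $x\in\pi_i$. Take $G$ and $T$ as in Lemma \ref{gram} for the points $a_0,\dots,a_m$, $b_0,\dots,b_m$ and $x$. Then $\mathcal K(x,x)=D_1GD_2^T$ for fixed difference matrices $D_1$ and $D_2$. The only point used by both is $x$. So $D_1TD_2^T$ is zero except for its last diagonal entry, which is $\tau_k(\Sigma_i)$. It follows that
\[
|S(x,x)-\tau_k(\Sigma_i)|=\frac{|\det\{D_1(G-T)D_2^T\}|}{|\det K|}\lesssim_p\frac{(\sigma_0\cdots\sigma_k)\sigma_k}{\rho_0\cdots\rho_k}\lesssim\rho_k.
\]
In particular, $\exp\phi_4(x)\lesssim_p\rho_k$ for $x\in\pi_1$, and by transfer for $x\in\pi_2$. Comparing with the last display, we find $|\tau_k(\Sigma_1)-\tau_k(\Sigma_2)|\lesssim\rho_k$. By \eqref{suff}, $R_k$ is bounded along the subsequence.
\end{proof}

\begin{proof}[Proofs of Theorem \ref{upper} and Corollary \ref{iff}]
By Lemma \ref{rep}, with probability tending to one, the images of $x_0$ and of the remaining training points are all at distance less than $\|\nu_1-\nu_2\|/4$ from their own centers. The two convex hulls are then disjoint. The SVM hyperplane is the perpendicular bisector of their closest points, and $\phi(x_0)$ is nearer to the closest point of its own class. This proves Theorem \ref{upper}. If $N<k_*$, then $R_N$ is bounded along a subsequence, and Corollary \ref{lowcor} excludes \eqref{cons}.
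\end{proof}

\begin{proof}[Proof of Corollary \ref{spike}]
For fixed $k\ge q$, interlacing gives $\tau_k(\Sigma_i^2)\asymp d$ and $\tau_k(\Sigma_i)=\tr\Theta_i+O(1)$. Thus, whenever $\rho_k\asymp\sqrt d$, the sums in \eqref{fourterms} and \eqref{spk} are bounded together.

If $R_q$ is bounded along a subsequence, then $\rho_q\asymp\sqrt d$ along it by \eqref{comp}. By Proposition \ref{four}, \eqref{spk} fails. Conversely, for fixed $k\ge2q$ we have $\lambda_j(\Sigma_1\Sigma_2)\asymp1$ for all $j>k$, so $\rho_k\asymp\sqrt d$. If \eqref{spk} fails, every such $R_k$ is bounded along a subsequence, and $k_*=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
(i) Let $\Sigma_1=\Sigma_2=\diag(I_k,d^{-2}I_{d-k})$, and let $\mu$ be the $(k+1)$th coordinate vector. For $r\le k$, $\rho_r^2\to k-r$ and $\sigma_r^2\to4(k-r)+1$. So $k_*=k$. The span of the $N-2=k$ differences $x_{ij}-x_{i1}$ converges in probability to the span of the first $k$ axes. After projecting it out, distances are $o_p(1)$ within a population and $1+o_p(1)$ between populations. The nearest neighbor rule is then consistent.

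(ii) Let $\mu=0$, $p=\lfloor(d-k)/2\rfloor$, and
\[
\Sigma_1=\diag(I_k,\ p^{-1/2}I_p,\ d^{-2}I_{d-k-p}),\qquad\Sigma_2=\diag(I_k,\ d^{-2}I_{d-k-p},\ p^{-1/2}I_p).
\]
The spectra are equal. For $r\le k$, $\rho_r^2\to k-r$ and $\sigma_r^2\to4(k-r)+2$. So $k_*=k$.

Let $X$ be the $2k\times d$ training matrix and $Z$ its first $k$ columns. Then $X\Sigma_lX^T=ZZ^T+D_l+o_p(1)$, where $D_l$ is the diagonal indicator matrix of the rows from $\pi_l$. The matrix $ZZ^T+D_l$ is almost surely positive definite, because the other $k$ rows of $Z$ are linearly independent. Also, $\|\Sigma_l\|_F$ is bounded and $\tau_{2k}(\Sigma_l^2)\to1$.

Put $U=Xx_0$ and $h=\|x_0\|^2-\tr\Sigma_1$. For a fixed large $\Lambda$ and all large $d$, the pair $(U,h)$ is therefore $\Lambda$-regular under both labels of $x_0$, with probability at least $1/2$ over $X$. Given $X$, an invariant classifier depends on $x_0$ only through $(U,h)$. One of its two decision regions fills at least half of the box in Lemma \ref{box}. Hence $e(1)+e(2)$ is bounded away from zero.
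\end{proof}

\begin{proof}[Proof of Theorem \ref{clust}]
(i) The ratio $R_k$ is symmetric in the populations, and there are finitely many choices of points. By Lemma \ref{rep}, $\Psi\to\infty$ in probability for the true split. Any other split separates two observations $x,x'$ from the same population. Choose the anchors among the other points. The first assertion of Lemma \ref{rep} holds for any labels of the anchors, so $\Psi\le\|\phi(x)-\phi(x')\|=O_p(1)$. The true split is thus the unique maximizer with probability tending to one. On this event the permutation $p$-value is at most $2/\binom N{n_1}$.

(ii) Along a subsequence $R_{N-1}$ is bounded, so Theorem \ref{lower} applies to the $N$ observations. The true labeling is uniform over the $\binom N{n_1}$ possibilities. Under two labelings that define different splits, the errors of a clustering rule sum to at least $c$. Its overall error is therefore at least $c/\binom N{n_1}$.

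For a permutation test, let $\mathcal A_y$ be the set of Gram matrices for which the test accepts under labeling $y$. A labeling that minimizes the statistic has $p$-value one, so these sets cover all Gram matrices. By Theorem \ref{lower}, $\sum_yP_y(\mathcal A_y)\ge c$. The type II error is therefore at least $c/\binom N{n_1}$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aoshima, M., Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. \emph{Ann. Inst. Statist. Math.} 66, 983--1010.
\item Aoshima, M., Yata, K. (2015). Geometric classifier for multiclass, high-dimensional data. \emph{Sequential Anal.} 34, 279--294.
\item Aoshima, M., Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. \emph{Ann. Inst. Statist. Math.} 71, 473--503.
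\item Biswas, M., Mukhopadhyay, M., Ghosh, A.K. (2014). A distribution-free two-sample run test applicable to high-dimensional data. \emph{Biometrika} 101, 913--926.
\item Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\item Chan, Y.-B., Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. \emph{Biometrika} 96, 469--478.
\item Chang, W., Ahn, J., Jung, S. (2021). Double data piling leads to perfect classification. \emph{Electron. J. Stat.} 15, 6382--6428.
\item Davydov, Yu.A., Lifshits, M.A., Smorodina, N.V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.
\item Delaigle, A., Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B} 74, 267--286.
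\item Hall, P., Marron, J.S., Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B} 67, 427--444.
\item Hall, P., Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. \emph{Ann. Statist.} 38, 1071--1093.
\item Ishii, A. (2020). A classifier under the strongly spiked eigenvalue model in high-dimension, low-sample-size context. \emph{Comm. Statist. Theory Methods} 49, 1561--1577.
\item Kim, T., Ahn, J., Jung, S. (2022). Optimal test-data piling in HDLSS classification with covariance heterogeneity. arXiv:2211.15562.
\item Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
\item Miranian, L., Gu, M. (2003). Strong rank revealing LU factorizations. \emph{Linear Algebra Appl.} 367, 1--16.
\item Nakayama, Y. (2026). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.
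\item Nakayama, Y., Yata, K., Aoshima, M. (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. \emph{J. Statist. Plann. Inference} 191, 88--100.
\item Nakayama, Y., Yata, K., Aoshima, M. (2020). Bias-corrected support vector machine with Gaussian kernel in high-dimension, low-sample-size settings. \emph{Ann. Inst. Statist. Math.} 72, 1257--1286.
\item Sarkar, S., Ghosh, A.K. (2020). On perfect clustering of high dimension, low sample size data. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 42, 2257--2272.
\item Yata, K., Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. \emph{J. Multivariate Anal.} 101, 2060--2077.
\end{list}

\end{document}
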